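\documentclass{article}
\usepackage[a4paper, total={6in, 8.5in}]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{Assump}{Assumption}[section]
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}{Proposition}[section]
\newtheorem{Cor}{Corollary}[section]
\newtheorem*{Lem}{Lemma}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]

\DeclareMathOperator{\TV}{TV}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}

\title{Minimax estimation of the Pickands dependence function\\ of a time series near asymptotic independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
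Consider bivariate stationary time series with strong mixing rate $h^{-a}$, $a>1$, whose block maxima copulas converge at rate $m^{-\beta}$, $0<\beta\le1$. We determine the minimax rate for estimating the Pickands dependence function at a point, as a function of the strength of extremal dependence, and the detection boundary for asymptotic independence. Both are attained by a rank estimator that combines block maxima with threshold exceedances. At asymptotic independence it beats the block maxima rate by a power of the sample size. If $a$ is known, it can be tuned from the data at a logarithmic cost. If $a$ and $\beta$ are both unknown, every estimator loses a power of the sample size for some of their values.
\end{abstract}

\section{Introduction}

Inference on extremes is usually based either on the maxima of long blocks (BM) or on the peaks over a high threshold (POT), and neither approach wins in general \cite{horse}. Zou \cite{Zou22} asked whether a mixture of the two could do better. That paper introduced a madogram of block maxima in which a constant $c$ acts as a soft threshold, showed that $c$ trades bias against variance, and left open how to select $c$ and the block size from the data. Here we ask when a mixture improves the \emph{rate} of convergence, what the best rate is, and whether data-driven tuning can reach it.

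Let $X_i=(X_{i,1},X_{i,2})$, $i\in\mathbb Z$, be strictly stationary with continuous margins, and observed for $i=1,\dots,n$. Denote by $F_m$, $F_{m,j}$ and $C_m$ the distribution function, the margins and the copula of the coordinate-wise maximum of $X_1,\dots,X_m$. Suppose that $C_m$ tends to an extreme value copula
\begin{equation}\label{eq:pick}
C_\infty(e^{-y_1},e^{-y_2})=\exp\Big\{-(y_1+y_2)\,A_\infty\Big(\frac{y_2}{y_1+y_2}\Big)\Big\}.
\end{equation}
The target is the Pickands dependence function $A_\infty$. The strength of extremal dependence is measured by
\[
\chi=2-2A_\infty(1/2)\in[0,1],
\]
and asymptotic independence means $\chi=0$, or equivalently $A_\infty\equiv1$. The coefficient $\chi$ collects dependence at all lags. For example, if $(W_i)$ is iid and $X_i=(W_i,W_{i-1})$, then $\chi=1$ although $X_{i,1}$ and $X_{i,2}$ are independent.

Estimation of $A_\infty$ from an iid sample with copula $C_\infty$ is treated in, e.g., \cite{Pic81,CFG,GS09,Nav09}, and the irregular nature of the independence case was noticed in \cite{Tawn}. For time series with $C_m-C_\infty$ of order $m^{-\beta}$, the BM theory of \cite{BS14,ZVB} gives the rate $n^{-\beta/(2\beta+1)}$. The bias corrections in \cite{ZVB} improve on it, but they require an expansion of $C_m-C_\infty$ and not only a bound. For iid data, best attainable rates in the POT framework are given in \cite{DH98}. Also for iid data, POT estimators are known to fluctuate on a smaller scale under asymptotic independence \cite{DDFH,HL09,LEV}, and this observation is our starting point. It does not transfer directly to $A_\infty$, because an unbounded number of lags has to be searched, and the extremogram \cite{DM09} treats the lags one at a time. We are not aware of a published minimax theory for this situation.

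We assume only the bound of order $m^{-\beta}$, with $0<\beta\le1$, and a strong mixing rate $h^{-a}$, with $a>1$. Put
\begin{equation}\label{eq:rate}
\gamma=\frac{\beta(a+1)}{\beta(2a+3)+1},\qquad
\delta_n=\max\big\{n^{-\frac{\beta}{\beta+1}},\,n^{-\gamma}\big\},\qquad
\eps_n(\kappa)=\max\Big\{\Big(\frac{\kappa}{n}\Big)^{\frac{\beta}{2\beta+1}},\,\delta_n\Big\}.
\end{equation}
For fixed $t\in(0,1)$, we construct a rank estimator of $A_\infty(t)$ that uses $a$ and $\beta$, but not $\chi$, and has error $O_\Prob(\eps_n(\chi))$. We prove that $\eps_n(\kappa)$ is the minimax rate on $\{\chi\le\kappa\}$ for every $\kappa\in[\delta_n,1]$, and that $\delta_n$ is the detection boundary for testing $\chi=0$.

This answers the first question of \cite{Zou22} in terms of rates. Over the whole class nothing beats the BM rate. At asymptotic independence a mixture gains a power of $n$, and the gain changes form at $\beta=a/(a+2)$. For instance, with $\beta=1$ and large $a$ the rate is close to $n^{-1/2}$ instead of $n^{-1/3}$. The second question has a two-sided answer. An unknown $\beta$ costs at most logarithmic factors, but a polynomial loss cannot be avoided over all values of $(\beta,a)$ when both are unknown.

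Section~\ref{sec:est} constructs the estimator and Section~\ref{sec:asymp} states its optimality. Section~\ref{sec:choice} treats data-driven tuning. Section~\ref{sec:dgp} describes the processes behind the lower bounds. Proofs are collected in the Appendix.

\section{Hybrid Pickands Dependence Function Estimator}\label{sec:est}

Fix $t\in(0,1)$ throughout, and write $(x_1,x_2)=(1-t,t)$ and $\tau=1-A_\infty(t)$. Since $1-A_\infty$ is concave and vanishes at $0$ and $1$,
\begin{equation}\label{eq:tauchi}
\min(t,1-t)\,\chi\le\tau\le\chi .
\end{equation}
For a block size $b$ and a pair of thresholds $u=(u_1,u_2)$, let
\[
D_b(u)=\log\frac{F_b(u)}{F_{b,1}(u_1)F_{b,2}(u_2)} .
\]
Take a large block size $r$ and the quantiles $u_j(s)=F_{r,j}^{\leftarrow}(e^{-sx_j})$. By \eqref{eq:pick}, $D_r(u(s))$ is close to $s\tau$. The BM method would estimate $D_r$ from blocks of size $r$. We use these blocks only to locate the thresholds, and we recover $D_r$ from much shorter blocks.

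Let $\hat F_b$ and $\hat F_{b,j}$ be the empirical distribution functions of the $\lfloor n/b\rfloor$ disjoint block maxima of size $b$. Let $\hat D_b$ be the resulting plug-in estimator of $D_b$, set to zero where $\hat F_b=0$. For powers of two $m\le r\le n/2$, define
\begin{equation}\label{eq:est}
\hat u_j(s)=\hat F_{r,j}^{\leftarrow}(e^{-sx_j}),\qquad
\hat D_{m,r}=\hat D_m+\Big(\frac rm-1\Big)\big(\hat D_{2m}-\hat D_m\big).
\end{equation}
Let $\hat\tau_{m,r}$ be the smallest median of $s\mapsto \hat D_{m,r}(\hat u(s))/s$ under the uniform distribution on $[1,2]$, truncated to $[0,1]$. Our estimator of $A_\infty(t)$ is $1-\hat\tau_{m,r}$. It depends on the data only through their coordinate-wise ranks.

\begin{Remark}
The ratio $c=m/r$ plays the role of the constant $c$ in \cite{Zou22}. When $c=1$, \eqref{eq:est} is a BM estimator. When $c$ is small, few blocks of size $m$ exceed the thresholds, and \eqref{eq:est} is a POT estimator applied to block maxima. The median over $s$ lets us handle the random thresholds without any smoothness assumption on the copulas.
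\end{Remark}

\section{Asymptotic Properties}\label{sec:asymp}

Let $\alpha(h)$ be the supremum of $|\Prob(E\cap E')-\Prob(E)\Prob(E')|$ over $E\in\sigma(X_i:i\le0)$ and $E'\in\sigma(X_i:i\ge h)$. Fix $L>0$, $\beta>0$ and $a>1$.

\begin{Assump}\label{as:bias}
There is an extreme value copula $C_\infty$ such that $\|C_m-C_\infty\|_\infty\le Lm^{-\beta}$ for all $m\ge1$.
\end{Assump}

\begin{Assump}\label{as:mix}
For all $h\ge1$, $\alpha(h)\le Lh^{-a}$.
\end{Assump}

These are quantitative forms of Assumptions 3.1 and 3.2(iv) in \cite{Zou22}. Let $\cP(\beta,a)$ be the set of stationary laws with continuous margins that satisfy both. Constants hidden in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $L$, $t$, the exponents, and the integer $K$ below. All $O_\Prob$ statements are uniform over $\cP(\beta,a)$.

The first result justifies the extrapolation in \eqref{eq:est}.

\begin{Prop}\label{prop:affine}
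Under Assumption~\ref{as:mix}, for every integer $K\ge1$ there is a power of two $J=J(K)$ with the following property. Let $m,r$ be powers of two with $J\le m\le r/2$, and let $u\in(-\infty,\infty]^2$ satisfy $F_r(u)\ge e^{-4}$. Then, for every positive multiple $b\le r$ of $m$,
\begin{align*}
&(i)\ \ 1-F_m(u)\lesssim m/r+m^{-a};\\
&(ii)\ \ \Big|\log \frac{F_b(u)}{F_m(u)}-\Big(\frac bm-1\Big)\log\frac{F_{2m}(u)}{F_m(u)}\Big|\lesssim\frac bm\Big\{m^{-a}+\Big(\frac mr\Big)^{K+1}\Big\}.
\end{align*}
\end{Prop}

\begin{Remark}
Part (ii) is a product approximation of the kind used for scan statistics \cite{Naus}; a first-order relative for mixing sequences is due to \cite{OB87}. Our proof adapts the alternating recursion for $1$-dependent sequences used by Haiman \cite{Hai}. The order $K$ is arbitrary, and the estimator does not depend on it.
\end{Remark}

\begin{Prop}\label{prop:error}
For every integer $K\ge1$ there is a constant $\Gamma$ such that, for all laws in $\cP(\beta,a)$, all powers of two $m\le r\le n/2$ and all $\lambda\ge1$,
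\[
\Prob\big(|\hat\tau_{m,r}-\tau|>\Gamma\lambda^2\mathcal E\big)\le\frac\Gamma\lambda,\qquad
\mathcal E=r^{-\beta}+\frac{r}{m^{1+a}}+\Big(\frac mr\Big)^K+\sqrt{\frac mn}+\sqrt{\frac{\chi r}{n}}+\frac rn .
\]
\end{Prop}

\begin{Remark}
The first three terms of $\mathcal E$ are biases. For the estimator of \cite{Zou22} with known margins, the stochastic error has order $\sqrt{m/(cn)}=\sqrt{r/n}$. Here that term carries the factor $\sqrt\chi$. Under asymptotic independence, raising the threshold therefore leaves the order of the stochastic terms unchanged until $r$ reaches $\sqrt{mn}$.
\end{Remark}

From now on, $0<\beta\le1$. Let $\cR_n$ be the set of powers of two in $[n^{1/3},n/2]$. For $r\in\cR_n$, let $m(r)$ be the largest power of two not above $(nr^2)^{1/(2a+3)}$, and write $\hat\tau_r=\hat\tau_{m(r),r}$. For $\kappa\in[0,1]$, let $r(\kappa)$ be the smallest power of two not below $\eps_n(\kappa)^{-1/\beta}$. We define a pilot estimator and a final estimator by
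\[
\tilde\tau=\hat\tau_{r(0)},\qquad \hat A(t)=1-\hat\tau_{r(\tilde\tau)} .
\]

\begin{Thm}\label{thm:main}
Let $0<\beta\le1<a$ and $t\in(0,1)$, and let $\eps_n$ and $\delta_n$ be as in \eqref{eq:rate}.
\begin{itemize}
\item[(i)] Uniformly over $\cP(\beta,a)$, $\hat A(t)-A_\infty(t)=O_\Prob(\eps_n(\chi))$.
\item[(ii)] There is $w_0>0$ such that, for all large $n$ and all $\kappa\in[\delta_n,1]$,
\[
\inf_{T}\ \sup_{\Prob\in\cP(\beta,a):\,\chi\le\kappa}\Prob\big(|T-A_\infty(t)|\ge w_0\,\eps_n(\kappa)\big)\ge\frac13 .
\]
The infimum is over all estimators based on $X_1,\dots,X_n$. The bound holds even if the margins are known.
\end{itemize}
\end{Thm}

\begin{Cor}\label{cor:test}
Let $0<\beta\le1<a$. Within $\cP(\beta,a)$, consider testing $\chi=0$ against $\chi\ge\kappa_n$. The smallest possible sum of the two worst-case error probabilities tends to $0$ if $\kappa_n/\delta_n\to\infty$, and to $1$ if $\kappa_n/\delta_n\to0$.
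\end{Cor}

\begin{Remark}
If $\beta\le a/(a+2)$, then $\delta_n=n^{-\beta/(\beta+1)}$. The obstacle is then the scarcity of joint exceedances, and the hardest processes are iid. If $\beta>a/(a+2)$, then $\delta_n=n^{-\gamma}$. The obstacle is then dependence spread thinly over many lags, where it is masked by chance coincidences. Both exponents exceed $\beta/(2\beta+1)$.
\end{Remark}

The gain is not available with a fixed $c$. Let $\hat U_{i,j}$ be the ranks of the $k=\lfloor n/m\rfloor$ disjoint block maxima, divided by $k$. The disjoint-block estimator of \cite{Zou22}, which is a madogram estimator when $c=1$, is
\[
\hat A^{D}_{m}(t)=\frac1c\,\frac{\hat{\mathcal S}}{1-\hat{\mathcal S}},\qquad
\hat{\mathcal S}=\frac1k\sum_{i=1}^k\max_{j=1,2}\hat U_{i,j}^{1/(cx_j)} .
\]

\begin{Prop}\label{prop:fixed}
Let $0<\beta\le1<a$, fix $c\in(0,1]$, and let $m=m_n=o(n)$. There is $w_0>0$ such that, for all large $n$,
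\[
\sup_{\Prob\in\cP(\beta,a):\,\chi=0}\Prob\big(|\hat A^D_m(t)-A_\infty(t)|\ge w_0\,n^{-\beta/(2\beta+1)}\big)\ge\frac13 .
\]
\end{Prop}

\begin{Remark}
Extremal dependence at a nonzero lag typically contributes a term of order $1/m$ to $C_m-C_\infty$; see \eqref{eq:Cm}. This is why we consider $\beta\le1$. We do not determine the minimax rate for $\beta>1$, for $a\le1$, or for loss uniform in $t$. Our results concern rates, and the constants are not optimized.
\end{Remark}

\section{Choice of Block Sizes}\label{sec:choice}

Suppose first that $a$ is known and $\beta$ is not. We use the intersection form \cite{GN97} of Lepski's method \cite{Lep}. Let
\begin{gather*}
\sigma(r,y)=\sqrt{\frac{yr}{n}}+\frac rn+\Big(\frac{r}{n^{1+a}}\Big)^{1/(2a+3)},\\
\mathcal I_r=\big\{y\in[0,1]:|\hat\tau_r-y|\le(\log n)^5\sigma(r,y)\big\},\qquad r\in\cR_n .
\end{gather*}
Take the smallest $\hat r\in\cR_n$ for which $\bigcap_{r\ge\hat r}\mathcal I_r$ is not empty, and let $\check\tau$ be the smallest point of this intersection. The estimator $\check A(t)=1-\check\tau$ involves none of $\beta$, $\chi$ and $L$.

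In the next statement, $\eps_n^{\beta,a}$ denotes the rate in \eqref{eq:rate} with its parameters displayed.

\begin{Thm}\label{thm:adapt}
Let $a>1$ and $t\in(0,1)$.
\begin{itemize}
\item[(i)] For every $\beta\in(0,1]$, uniformly over $\cP(\beta,a)$,
\[
\check A(t)-A_\infty(t)=O_\Prob\big((\log n)^{10}\,\eps^{\beta,a}_n(\chi)\big).
\]
\item[(ii)] Let $a'>a$ and $a/(a+2)<\beta<\beta'<\min\{1,\,a(1+\beta)/(1+a)\}$. There is $\xi>0$ such that, for all large $n$ and every estimator $T$,
\[
\max_{\pi\in\{(\beta,a'),\,(\beta',a)\}}\ \sup_{\Prob\in\cP(\pi)}\Prob\big(|T-A_\infty(t)|\ge n^{\xi}\,\eps_n^{\pi}(\chi)\big)\ge\frac13 .
\]
\end{itemize}
\end{Thm}

\begin{Remark}
Part (ii) applies in particular to every data-driven choice of a block size and a threshold. The reason is as follows. Suppose that simultaneous exceedances die out as the level rises. The dependence may have vanished, or it may have moved to longer lags. Faster mixing limits the second explanation, and faster convergence of $C_m$ limits the first. The data cannot tell which of the two is correct.
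\end{Remark}

\section{Least Favorable Processes}\label{sec:dgp}

\subsection{Data Generating Process}
Let $\nu$ be the measure on $(0,\infty)^2$ with density $2zz'/(z+z')^3$. Both its margins are Lebesgue measure. For $y=(y_1,y_2)$, write $|y|=y_1+y_2$ and $[0,y]=[0,y_1]\times[0,y_2]$, so that
\[
\nu([0,y])=R(y):=y_1y_2/|y| .
\]
Take measures $\nu_0,\nu_1,\dots$, finitely many of them nonzero, with $\sum_h\nu_h\le\nu/2$. For each $i\in\mathbb Z$ and $h\ge0$, generate an independent Poisson process with intensity $\nu_h$. Each of its points $(z,z')$ is called a \emph{pair}. It places the mark $z$ at the site $(i,1)$ and the mark $z'$ at the site $(i+h,2)$. At each site, add an independent Poisson process of \emph{single} marks that brings the total intensity up to Lebesgue measure. Let $-X_{i,j}$ be the smallest mark at $(i,j)$.

The series is stationary, and for each $j$ the variables $-X_{i,j}$ are iid standard exponential. Counting the pairs with both ends in a block gives
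\begin{equation}\label{eq:Cm}
C_m(e^{-y_1},e^{-y_2})=\exp\Big\{-|y|+\sum_{h\ge0}(m-h)_+\,\nu_h([0,y/m])\Big\}.
\end{equation}
Below, $w\in(0,1/4]$, $\eps\in(0,1]$, $r=\eps^{-1/\beta}$ and $B=(0,1/r]^2$. Measures $\nu_h$ that are not mentioned are zero.

\subsection{Dependence at High Levels}
For $\kappa\in[0,1]$, let $P_0$ be the law with $\nu_0=\kappa\nu/4$, and let $P_1$ be the law with $\nu_0=\kappa\nu/4+w\eps\,\nu|_B$.

\subsection{Dependence at Long Lags}
Let $Q_0$ be the law with $\nu_0=w\eps\,\nu|_{B^c}$. Split $B$ into the shells
\[
B_l=\{(z,z'):2^{-l-1}<r\max(z,z')\le2^{-l}\},\qquad l\ge0,
\]
and set
\[
H=\big\lceil(r/\eps)^{1/(1+a)}\big\rceil,\qquad l_n=\lceil\log_2n\rceil,\qquad H_l=H\{1+\min(l,l_n)\}^2 .
\]
Let $Q_1$ be the law with the same $\nu_0$ as $Q_0$ and with
\[
\nu_h=w\eps\sum_{l\ge0}\frac{\ind(h\le H_l)}{H_l}\,\nu|_{B_l},\qquad h\ge1 .
\]
Thus the lags lengthen as the pairs become more extreme. Write $\TV_n$ for the total variation distance between laws of $(X_1,\dots,X_n)$.

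\begin{Prop}\label{prop:dgp}
Let $0<\beta\le1<a$. The following hold for all sufficiently small $w$ and all large $n$.
\begin{itemize}
\item[(i)] For all $\kappa$ and $\eps$, the laws $P_0$, $P_1$ and $Q_0$ are iid in time and satisfy Assumption~\ref{as:bias}. Their values of $\chi$ are $\kappa/8$, $\kappa/8+w\eps/2$ and $0$.
\item[(ii)] We have $\TV_n(P_0,P_1)\lesssim w$ if $\kappa>0$ and $\eps=(\kappa/n)^{\beta/(2\beta+1)}$, and also if $\kappa=0$ and $\eps=n^{-\beta/(\beta+1)}$.
\item[(iii)] Let $\eps=n^{-\gamma}$, and fix $\beta'\in(0,1]$ with $\beta'<a(1+\beta)/(1+a)$; the value $\beta'=\beta$ is allowed. Then $Q_1\in\cP(\beta',a)$, its value of $\chi$ is $w\eps/2$, and $\TV_n(Q_0,Q_1)\lesssim w$.
\end{itemize}
Within each of the couples $(P_0,P_1)$ and $(Q_0,Q_1)$, the values of $A_\infty(t)$ differ by $w\eps\,t(1-t)$.
\end{Prop}

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

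\begin{proof}[Proof of Proposition~\ref{prop:affine}]
Let $k_0=2K+2$, and let $J$ be a power of two with $J\ge Kk_0$. Put $\ell=m/J$, $N=r/\ell$ and $\eta=m^{-a}+(m/r)^{K+1}$, and note that $\alpha(\ell)\lesssim m^{-a}$. Let $I_i=0$ if the maximum of the $i$th block of length $\ell$ is at most $u$ in both coordinates, and $I_i=1$ otherwise. Define
\[
q_i=\Prob(I_1=\dots=I_i=0)=F_{i\ell}(u),\qquad p_i=\Prob(I_1=\dots=I_i=1),\qquad p_0=q_0=1 .
\]
Then $q_i\ge e^{-4}$ for $i\le N$. We may assume that $p_1>0$.

(i) Let $o_i$ be the probability that $I_1=I_3=\dots=I_{2i-1}=0$. Mixing gives $o_i\le q_1o_{i-1}+\alpha(\ell)$, so
\[
e^{-4}\le q_N\le o_{N/2}\le(1-p_1)^{N/2}+\alpha(\ell)/p_1 .
\]
One of the two terms on the right is at least $e^{-4}/2$. Hence $p_1\lesssim 1/N+\alpha(\ell)\lesssim m/r+m^{-a}$. Since $1-F_m(u)\le Jp_1$, this proves (i). It also gives $p_1^{K+1}\lesssim\eta$.

(ii) Mixing gives $p_{i+2}\le p_1p_i+\alpha(\ell)$, so $p_{k_0}\lesssim\eta$. Fix $j$ with $k_0\le j\le N$, and let
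\[
f_i=\Prob(I_1=\dots=I_i=1,\ I_{i+1}=\dots=I_j=0),\qquad 0\le i\le k_0 .
\]
In $f_i+f_{i+1}$ the variable $I_{i+1}$ is unconstrained. Therefore $|f_i+f_{i+1}-p_iq_{j-1-i}|\le\alpha(\ell)$ for $i<k_0$. As $f_0=q_j$ and $f_{k_0}\le p_{k_0}$, an alternating sum yields
\[
q_j=\sum_{i=0}^{k_0-1}(-1)^ip_i\,q_{j-1-i}+O(\eta).
\]
For $1\le j\le N$, the ratio $\rho_j=q_j/q_{j-1}$ lies in $[e^{-4},1]$ and satisfies $1-\rho_j\le e^4p_1$. Dividing the last display by $q_{j-1}$, we obtain
\[
\rho_j=1+\sum_{i=1}^{k_0-1}\frac{(-1)^ip_i}{\rho_{j-1}\cdots\rho_{j-i}}+O(\eta),\qquad k_0\le j\le N .
\]
Since $p_i\le p_1$, the sum is a function on $[e^{-4},1]^{k_0-1}$ with Lipschitz constant $O(p_1)$. Let $\omega_i$ be the maximum of $|\rho_j-\rho_{j'}|$ over $ik_0<j,j'\le N$. Then $\omega_0\lesssim p_1$ and $\omega_{i+1}\lesssim p_1\omega_i+\eta$. After $K$ steps, $\omega_K\lesssim p_1^{K+1}+\eta\lesssim\eta$.

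Consequently every $\log\rho_j$ with $J<j\le N$ is within $O(\eta)$ of the average of these numbers over $J<j\le2J$. That average is $J^{-1}\log\{F_{2m}(u)/F_m(u)\}$. Summing over $J<j\le b/\ell$ proves (ii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:error}]
Write $c=m/r$, $\eta=m^{-a}+c^{K+1}$ and $\zeta=c+\chi+\mathcal E$. From the definition of $\mathcal E$,
\begin{equation}\label{eq:basic}
\eta\le c\,\mathcal E,\qquad \zeta r/n\le3\mathcal E^2 .
\end{equation}
Since $|\hat\tau_{m,r}-\tau|\le1$, we may enlarge $\Gamma$ and assume that $\lambda^2\mathcal E$ is below any given positive constant. Then $c$, $r^{-\beta}$ and $m^{-a}$ are as small as we wish, $\zeta\le3$, and
\[
\Delta:=\lambda\sqrt{r/n}\le1/2 .
\]
For $s\in[1/2,3]$, Assumption~\ref{as:bias} gives $F_r(u(s))=e^{-s+s\tau}+O(r^{-\beta})\ge e^{-4}$. Hence $D_r(u(s))=s\tau+O(r^{-\beta})$. Apply Proposition~\ref{prop:affine}(ii) at $u(s)$, $(u_1(s),\infty)$ and $(\infty,u_2(s))$, with $b=3m$ and with $b=r$. At the point $u(s)$ this gives
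\begin{align}
D_{3m}&=D_m+2(D_{2m}-D_m)+O(\eta),\label{eq:three}\\
s\tau&=D_m+(1/c-1)(D_{2m}-D_m)+O(\mathcal E).\label{eq:extra}
\end{align}

Let $G_{b,j}(u)=1-F_{b,j}(u_j)$, and let $G_b(u)$ be the probability that both coordinates of a block maximum of size $b$ exceed their thresholds. Then $D_b=\Phi(G_b,G_{b,1},G_{b,2})$, where
\[
\Phi(g,g_1,g_2)=\log(1-g_1-g_2+g)-\log(1-g_1)-\log(1-g_2).
\]
The same identity holds for the empirical versions. On a cube $[0,O(c)]^3$ the gradient of $\Phi(g,g_1,g_2)-g$ is $O(c)$. On such a cube,
\begin{equation}\label{eq:Phi}
\begin{gathered}
\Phi(g,g_1,g_2)=g+O(c^2),\\
|\Phi(g,g_1,g_2)-\Phi(g',g_1',g_2')|\lesssim|g-g'|+c|g_1-g_1'|+c|g_2-g_2'| .
\end{gathered}
\end{equation}
By Proposition~\ref{prop:affine}(i) and \eqref{eq:basic}, $G_b(u(s))\le G_{b,j}(u(s))\lesssim c$ for $b\le3m$ and $s\in[1/2,3]$.

\emph{Step 1: joint exceedances are rare.} In this step all functions are evaluated at $u(3)$. Considering the first and the third of three consecutive blocks of size $m$, we find
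\[
G_{3m}\ge2G_m-G_m^2-\alpha(m).
\]
By \eqref{eq:Phi}, $D_{3m}\ge2D_m-O(c^2+\eta)$. With \eqref{eq:three} and $d=D_{2m}-D_m$, this becomes
\[
D_m\le2d+O(c^2+\eta).
\]
Also $D_m\ge-O(c^2)$ by \eqref{eq:Phi}, so \eqref{eq:extra} and $\tau\le\chi$ give $d\le O(c\zeta)$. Therefore
\begin{equation}\label{eq:rare}
G_m\le G_{2m}=D_m+d+O(c^2)\lesssim c\,\zeta .
\end{equation}
By monotonicity, this bound holds at every $u(s)$ with $s\in[1/2,3]$.

\emph{Step 2: deterministic thresholds.} Consider the frequency, among the disjoint blocks of size $b$, of an event of probability $g$. The covariance of two of its indicators is at most $g$ in absolute value at lags $0$ and $1$, and at most $\alpha((i-1)b)$ at lag $i\ge2$. Since $a>1$, the variance of the frequency is $O((b/n)(g+b^{-a}))$. For $b\in\{m,2m\}$ and $s\in[1/2,3]$, it follows from \eqref{eq:basic} and \eqref{eq:rare} that the standard deviations at $u(s)$ satisfy
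\begin{equation}\label{eq:sd}
\operatorname{sd}(\hat G_b)\lesssim c\sqrt{\zeta r/n}\lesssim c\,\mathcal E,\qquad
\operatorname{sd}(\hat G_{b,j})\lesssim c\sqrt{r/n},\qquad
\operatorname{sd}(\hat F_{r,j})\lesssim\sqrt{r/n}.
\end{equation}

\emph{Step 3: random thresholds.} The function
\[
W(s)=\sum_{b\in\{m,2m\}}\big\{G_b(u(s))+c\,G_{b,1}(u(s))+c\,G_{b,2}(u(s))\big\}
\]
is nonnegative and nondecreasing, with $W(3)\lesssim c\zeta$. Hence, by \eqref{eq:basic},
\[
\int_1^2\{W(s+\Delta)-W(s-\Delta)\}\,ds\le2\Delta W(3)\lesssim\lambda c\,\mathcal E .
\]
So for all $s\in[1,2]$ outside a deterministic set of measure at most $1/\lambda$,
\begin{equation}\label{eq:W}
W(s+\Delta)-W(s-\Delta)\lesssim\lambda^2c\,\mathcal E .
\end{equation}
Fix such an $s$. By \eqref{eq:sd} and Chebyshev's inequality, with probability $1-O(\lambda^{-2})$ the following hold for $j=1,2$ and $b\in\{m,2m\}$:
\begin{gather*}
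\hat F_{r,j}(u_j(s+\Delta))<e^{-sx_j}\le\hat F_{r,j}(u_j(s-\Delta)),\\
|\hat G_b-G_b|\le\lambda c\,\mathcal E\quad\text{and}\quad|\hat G_{b,j}-G_{b,j}|\le c\Delta\quad\text{at both points }u(s\pm\Delta).
\end{gather*}
The first line gives $u(s+\Delta)\le\hat u(s)\le u(s-\Delta)$. Thus $\hat G_b$ and $\hat G_{b,j}$ at $\hat u(s)$ lie between their values at $u(s\pm\Delta)$, and in particular they are $O(c)$. Note that $c\Delta\le\lambda\sqrt{m/n}\le\lambda\mathcal E$. Then \eqref{eq:Phi} and \eqref{eq:W} give
\[
|\hat D_b(\hat u(s))-D_b(u(s))|\lesssim\lambda^2c\,\mathcal E,\qquad b\in\{m,2m\}.
\]
By \eqref{eq:est} and \eqref{eq:extra}, we conclude that $|\hat D_{m,r}(\hat u(s))/s-\tau|\lesssim\lambda^2\mathcal E$.

By Fubini's theorem, the set of $s\in[1,2]$ at which this last bound fails has expected measure $O(1/\lambda)$. With probability $1-O(1/\lambda)$ its measure is below $1/2$, and then the median obeys the same bound. Truncation to $[0,1]$ does not increase the error.
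\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
For $r\in\cR_n$ and $m=m(r)$,
\[
\frac{r}{m^{1+a}}\asymp\sqrt{\frac mn}\asymp\Big(\frac r{n^{1+a}}\Big)^{1/(2a+3)},\qquad
\frac mr\le n^{-2(a-1)/(6a+9)} .
\]
Choose $K$ so large that $(m/r)^K\le1/n$. Proposition~\ref{prop:error} then gives, with a new $\Gamma$,
\begin{equation}\label{eq:tuned}
\Prob\big(|\hat\tau_r-\tau|>\Gamma\lambda^2\{r^{-\beta}+\sigma(r,\chi)\}\big)\le\Gamma/\lambda,\qquad r\in\cR_n,\ \lambda\ge1 .
\end{equation}
Since $a>\beta$, we have $\gamma>\beta/(2\beta+1)$. Hence $n^{1/(2\beta+1)}\le r(\kappa)\le2n^{1/(\beta+1)}$, and $r(\kappa)\in\cR_n$ for all $\kappa\in[0,1]$ once $n$ is large. Equating $r^{-\beta}$ with each of the three terms of $\sigma(r,\kappa)$ produces the three terms whose maximum is $\eps_n(\kappa)$. Therefore
\begin{equation}\label{eq:balance}
r(\kappa)^{-\beta}\le\eps_n(\kappa)\le\sigma(r(\kappa),\kappa)\le6\,\eps_n(\kappa).
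\end{equation}
As $r(0)/n\le2\delta_n$, the last two displays give
\begin{equation}\label{eq:pilot}
\tilde\tau-\tau=O_\Prob\big(\delta_n+\sqrt{\chi\delta_n}\big).
\end{equation}
It follows that the ratio $\max(\tilde\tau,\delta_n)/\max(\chi,\delta_n)$ is $O_\Prob(1)$. So is its reciprocal. Indeed, the ratio is at least $1/M$ when $\chi\le M\delta_n$. When $\chi>M\delta_n$ with $M$ large, \eqref{eq:tauchi} and \eqref{eq:pilot} give $\tilde\tau\ge\tau/2\gtrsim\chi$ with high probability.

Next, $\eps_n(\kappa)=\eps_n(\max(\kappa,\delta_n))$, because $(\delta_n/n)^{\beta/(2\beta+1)}\le\delta_n$. Thus the integer $\log_2\{r(\tilde\tau)/r(\chi)\}$ is $O_\Prob(1)$. For each fixed integer $i$ with $r=2^ir(\chi)\in\cR_n$, \eqref{eq:tuned} and \eqref{eq:balance} give $\hat\tau_r-\tau=O_\Prob(\eps_n(\chi))$. A union bound over finitely many $i$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adapt}(i)]
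Put $r_*=r(\chi)$ and $\Lambda=(\log n)^5$. For $r\ge r_*$, \eqref{eq:balance} and \eqref{eq:tauchi} give $r^{-\beta}\le\sigma(r,\chi)\lesssim\sigma(r,\tau)$. Use \eqref{eq:tuned} with $\lambda=(\log n)^2$, and take a union bound over the $O(\log n)$ points of $\cR_n$. With probability $1-O(1/\log n)$, we have $\tau\in\mathcal I_r$ for all $r\ge r_*$. On this event $\hat r\le r_*$, so both $\tau$ and $\check\tau$ belong to $\mathcal I_{r_*}$. Hence
\[
|\check\tau-\tau|\le\Lambda\{\sigma(r_*,\tau)+\sigma(r_*,\check\tau)\}\le2\Lambda\,\sigma(r_*,\chi)+\Lambda\sqrt{|\check\tau-\tau|\,r_*/n}.
\]
Since $r_*/n\le\sigma(r_*,\chi)\le6\eps_n(\chi)$, this implies $|\check\tau-\tau|\lesssim\Lambda^2\eps_n(\chi)$.
\end{proof}

The lower bounds use the following comparison of a Poisson process with a Gauss--Poisson process \cite{MW72}. Related likelihood calculations for hidden matchings appear in \cite{BH05}.

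\begin{Lem}
Let $\mu$ be a finite measure on a Borel subset $\mathsf E$ of a Euclidean space, and let $\Pi$ be the law of the Poisson process with intensity $\mu$. Let $g\ge0$ be bounded and symmetric on $\mathsf E^2$, with $\bar g=\int g(\cdot,z)\,\mu(dz)\le1$ and with norm $\|g\|<1$ in $L^2(\mu\otimes\mu)$. Superpose a Poisson process with intensity $(1-\bar g)\mu$ and both coordinates of an independent Poisson process with intensity $\frac12g\,\mu\otimes\mu$. The resulting law has a density $Z$ with respect to $\Pi$, and $\Exp_\Pi Z^2\le(1-\|g\|^2)^{-1/2}$.
\end{Lem}

\begin{proof}
For measurable $f:\mathsf E\to(-1,0]$, let $\mathcal G_f=e^{-\int f d\mu}\prod_z(1+f(z))$, where the product runs over the points of the configuration. By the exponential formula for Poisson processes, $\mathcal G_f$ has mean $\exp\{\frac12\langle g,f\otimes f\rangle\}$ under the superposition.

We use two standard facts about the multiple Wiener--It\^o integrals $\mathsf I_j$ under $\Pi$ \cite[Chapters 12 and 18]{LP}. First, integrals of different orders are orthogonal, and $\Exp_\Pi\{\mathsf I_j(\phi)\mathsf I_j(\psi)\}$ equals $j!$ times the inner product of the symmetrizations of $\phi$ and $\psi$. Second, $\mathcal G_f=\sum_j\mathsf I_j(f^{\otimes j})/j!$ in $L^2(\Pi)$. Define
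\[
Z=\sum_{j\ge0}\frac{\mathsf I_{2j}(g^{\otimes j})}{2^j\,j!}.
\]
Symmetrization does not increase norms, so
\[
\Exp_\Pi Z^2\le\sum_{j\ge0}\frac{(2j)!}{4^j(j!)^2}\|g\|^{2j}=(1-\|g\|^2)^{-1/2},\qquad
\Exp_\Pi(Z\mathcal G_f)=\sum_{j\ge0}\frac{\langle g,f\otimes f\rangle^j}{2^j\,j!}.
\]
Thus the finite signed measure $Z\,d\Pi$ and the law of the superposition give the same integral to every $\mathcal G_f$. Up to constant factors, these bounded functionals are closed under multiplication, and they generate the $\sigma$-field. So the two measures coincide.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dgp}]
The exponent in \eqref{eq:Cm} and its limit are both at most $-|y|/2$. Hence $|C_m-C_\infty|$ is at most $e^{-|y|/2}$ times the distance between them.

We will also \emph{unlink} families of pairs, which means replacing the process of their second marks by an independent copy. This turns the marks of these pairs into single marks with the same intensities. It alters the configuration with probability at most twice the expected number of pairs involved.

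(i) The three laws have no lagged pairs, so they are iid in time. Their limiting exponents are $-|y|+vR(y)$, with $v=\kappa/4$, $\kappa/4+w\eps$ and $0$ respectively. This gives $A_\infty(t)=1-vt(1-t)$ and $\chi=v/2$. Under $P_0$ we have $C_m=C_\infty$. Under $P_1$ and $Q_0$, the exponent differs from its limit by
\[
w\eps\,m\,\nu([0,y/m]\setminus B)\le w\eps\,|y|\,\ind(|y|>m/r)\le w\,|y|^{1+\beta}m^{-\beta},
\]
because $\eps r^\beta=1$. So Assumption~\ref{as:bias} holds for small $w$.

(ii) Let $\kappa=0$. Unlinking all pairs at times $1,\dots,n$ turns $P_1$ into $P_0$ on these times. The expected number of such pairs is $nw\eps\,\nu(B)=nw\eps/(2r)=w/2$.

Let $\kappa>0$. The sample is a function of the Poisson processes of pairs and of single marks at times $1,\dots,n$. For Poisson processes with intensities $\mu_1$ and $\mu_0$, the likelihood ratio has second moment $\exp\int(d\mu_1/d\mu_0-1)^2d\mu_0$. Pairs contribute $4n(w\eps)^2\nu(B)/\kappa$ to this integral. The intensity of single marks is at least $1/2$, and it changes by at most $w\eps$, on $(0,1/r]$ only. The integral is therefore $O(nw^2\eps^2/(\kappa r))=O(w^2)$. The Cauchy--Schwarz inequality gives the claim.

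(iii) For $\eps=n^{-\gamma}$ we have
\begin{equation}\label{eq:H}
n\eps^2=(r/\eps)^{1/(1+a)}=r^{(1+\beta)/(1+a)}\asymp H .
\end{equation}

\emph{Assumption~\ref{as:bias}.} Under $Q_1$, $\sum_h\nu_h=w\eps\nu$. So the limiting exponent is $-|y|+w\eps R(y)$, which gives the stated values of $\chi$ and $A_\infty(t)$. All lags are at most $H_{l_n}\lesssim H(\log n)^2$. The exponent in \eqref{eq:Cm} differs from its limit by
\[
\sum_{h\ge1}\min(h,m)\,\nu_h([0,y/m])\le w\eps H_{l_n}\min\Big(\frac1r,\frac{|y|}m\Big)\le w\eps H_{l_n}\,r^{\beta'-1}\Big(\frac{|y|}{m}\Big)^{\beta'} .
\]
By \eqref{eq:H}, $\eps H_{l_n}r^{\beta'-1}\lesssim(\log n)^2\,r^{\beta'-a(1+\beta)/(1+a)}\to0$. So the assumption holds with exponent $\beta'$.

\emph{Assumption~\ref{as:mix}.} Unlink the pairs that join a time $i\le0$ to a time $i\ge h$. The past and the future keep their laws and become independent. Since $\nu(B_l)\le2^{-l}/r$,
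\begin{align*}
\alpha(h)&\le2\sum_{i\ge h}i\,\nu_i(B)\le2w\eps\sum_{l:H_l\ge h}\frac{H_l\,2^{-l}}{r}\\
&\le2w\,h^{-a}\,\frac{\eps H^{1+a}}r\sum_{l\ge0}(1+l)^{2+2a}2^{-l}\lesssim w\,h^{-a}.
\end{align*}
So the assumption holds for small $w$.

\emph{Total variation.} The pairs at lag zero and the single marks above $1/r$ have the same law under $Q_0$ and $Q_1$, and they are independent of all other marks. It suffices to compare the laws of those other marks on
\[
\mathsf E=\{1,\dots,n\}\times\{1,2\}\times(0,1/r].
\]
Under $Q_0$ they form a Poisson process whose intensity $\mu$ has density in $[1/2,1]$. Under $Q_1$ the intensity is again $\mu$, and pairs with only one end in $\mathsf E$ act as single marks.

Unlink the pairs with both ends in $\mathsf E$ that lie in shells $l>l_n$. This costs at most $2nw\eps2^{-l_n}/r\le2w$ in total variation. What remains is a process as in the Lemma. Its kernel $g$ links $(i,1,z)$ with $(i+h,2,z')$ when $(z,z')\in B_l$, $l\le l_n$ and $1\le h\le H_l$. The density of $\nu$ is at most $1/\{2(z+z')\}\le2^lr$ on $B_l$, so $g\le4w\eps2^lr/H_l$ there. The area of $B_l$ is at most $(2^lr)^{-2}$. By \eqref{eq:H},
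\[
\|g\|^2\lesssim\sum_{l\le l_n}nH_l\Big(\frac{w\eps}{H_l}\Big)^2\le\frac{w^2n\eps^2}{H}\sum_{l\ge0}\frac1{(1+l)^2}\lesssim w^2 .
\]
The Lemma and the Cauchy--Schwarz inequality give $\TV_n(Q_0,Q_1)\lesssim w$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Suppose that two laws satisfy $\TV_n\le1/3$ and that their values of $A_\infty(t)$ differ by $2d$. Then every estimator errs by at least $d$ with probability at least $1/3$ under one of them. Fix $w$ so small that the distances in Proposition~\ref{prop:dgp} are at most $1/3$.

According to which term equals $\eps_n(\kappa)$, use $(P_0,P_1)$ with the given $\kappa$, or $(P_0,P_1)$ with $\kappa$ replaced by $0$, or $(Q_0,Q_1)$. In each case $\eps=\eps_n(\kappa)$, and $\eps\le\kappa$ because $\kappa\ge\delta_n$. So both laws lie in $\cP(\beta,a)$, have $\chi\le\kappa$, and have the same margins. The claim follows with $w_0=wt(1-t)/2$.
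\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:test}]
Let $\kappa_n/\delta_n\to\infty$. Take $t=1/2$ and reject when $\tilde\tau>\sqrt{\kappa_n\delta_n}$. By \eqref{eq:pilot}, $\tilde\tau=O_\Prob(\delta_n)$ under the null hypothesis, while $\tilde\tau/\chi\to1/2$ in probability uniformly over the alternative. So both error probabilities tend to zero.

Let $\kappa_n/\delta_n\to0$. For each small $w$, Proposition~\ref{prop:dgp} supplies two laws in $\cP(\beta,a)$ with $\chi=0$ and $\chi=w\delta_n/2$, at distance $O(w)$. For large $n$ the second belongs to the alternative, so the sum of the error probabilities of any test is at least $1-O(w)$. Now let $w\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adapt}(ii)]
Let $\gamma$ correspond to $(\beta,a)$, and take $\eps=n^{-\gamma}$. By Proposition~\ref{prop:dgp}, $Q_0\in\cP(\beta,a')$ with $\chi=0$, and $Q_1\in\cP(\beta',a)$ with $\chi\le n^{-\gamma}$. For small $w$, every estimator errs by at least $wt(1-t)n^{-\gamma}/2$ with probability at least $1/3$ under one of them.

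It remains to check that $\eps_n^{\beta,a'}(0)$ and $\eps_n^{\beta',a}(n^{-\gamma})$ are smaller than $n^{-\gamma}$ by a power of $n$. The formula $1/\gamma=2+(1+1/\beta)/(1+a)$ shows that $\gamma$ is strictly increasing in $\beta$ and in $a$. The condition $\beta>a/(a+2)$ gives $\gamma<\beta/(\beta+1)<\beta'/(\beta'+1)$. Finally, $\gamma<\beta'/(\beta'+1)$ is equivalent to $(1+\gamma)\beta'/(2\beta'+1)>\gamma$. This covers all the terms in \eqref{eq:rate}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fixed}]
In this proof constants may depend on $c$. Let $\eps=n^{-\beta/(2\beta+1)}$, so that $r=\eps^{-1/\beta}=n\eps^2$. Let $\iota\in(0,1]$ be a small constant. When $\chi=0$, the event $|\hat A_m^D(t)-A_\infty(t)|<w_0\eps$ forces
\begin{equation}\label{eq:force}
|\hat{\mathcal S}-c/(1+c)|\lesssim w_0\eps .
\end{equation}

Suppose that $m<\iota r$. Take the law $Q_0$ with a fixed small $w$. Since $m\nu(B)\le\iota$, the exponent in \eqref{eq:Cm} is at least $-|y|+w\eps(R(y)-1)_+$. Hence the population version of $\hat{\mathcal S}$ satisfies
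\[
\mathcal S=1-\int_0^1C_m(z^{cx_1},z^{cx_2})\,dz\le\frac c{1+c}-w_1\eps,
\]
where $w_1>0$ does not depend on $\iota$. The block maxima are iid, and the score $\max_jv_j^{1/(cx_j)}$ is Lipschitz on $[0,1]^2$. The variance bound for iid means and the Dvoretzky--Kiefer--Wolfowitz inequality give $\Exp|\hat{\mathcal S}-\mathcal S|\lesssim k^{-1/2}\lesssim\sqrt\iota\,\eps$. For small $\iota$ and $w_0$, \eqref{eq:force} therefore has probability at most $1/2$. Fix such an $\iota$.

Suppose that $m\ge\iota r$, so that $\eps\le(\iota k)^{-1/2}$. Take iid data with independent coordinates. Then $\hat{\mathcal S}$ is a permutation statistic with a bounded, continuous and non-additive score, and $k\to\infty$. By Hoeffding's combinatorial central limit theorem \cite{Hoe}, $\sqrt k(\hat{\mathcal S}-\Exp\hat{\mathcal S})$ has a nondegenerate normal limit. For small $w_0$ and large $n$, \eqref{eq:force} again has probability at most $1/2$.
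\end{proof}

\end{document}
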